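\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\AV}{^{\mathrm{AV}}}
\newcommand{\HV}{^{\mathrm{HV}}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf How Many Selfish Autonomous Vehicles Stabilize Traffic?\\
The Exact Threshold for Local Stability of the\\ MFG-ARZ Model on All Ring Roads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper solves the local stability problem for the mixed traffic model of Huang, Di, Du and Chen. In this model, autonomous vehicles (AVs) play a mean field game with zero terminal cost, and human-driven vehicles follow an unstable Aw-Rascle-Zhang model. Stability means that small smooth perturbations admit equilibria that stay proportionally small, uniformly in the planning horizon. For the original cost function, we prove that a uniform flow of total density $\bar\rho$ is stable on every ring road if and only if the cost has no separate weight on the human density and the AV penetration rate is at least $\bar\rho/(4(\rho_{\rm jam}-\bar\rho))$. In that case the nonlinear system has a locally unique equilibrium on every horizon, whose total density and speeds become uniform exponentially fast. Below the threshold, stability fails on an unbounded sequence of road lengths. With any separate weight on the human density, it fails on every ring. We extend these results to general strictly convex costs that prefer the human desired speed. With a suitable cost, any positive fraction of selfish AVs gives local stability.
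\end{abstract}

\section{Introduction}

Human-driven vehicles (HVs) amplify small disturbances into stop-and-go waves, and autonomous vehicles (AVs) can damp these waves \cite{stern}. A planner would like to know how many AVs are needed and what they should be programmed to do.

For AVs that apply a prescribed feedback law, these questions have been studied in car-following models \cite{cui,zheng,taha}. In particular, Hayat, Piccoli and Xiang \cite{hayat} found a critical penetration rate below which a ring with sufficiently many cars is unstable.

Huang, Di, Du and Chen \cite{source} asked whether traffic is also stabilized by AVs that anticipate the future and minimize only their own costs. They coupled the mean field game (MFG) of \cite{game} to the Aw-Rascle-Zhang (ARZ) model. Their simulations indicated that stability improves with the penetration rate, and also with a weight $\beta$ that the AV cost puts on the HV density. They left open the analytical study of mixed traffic and the role of general controller designs. The journal version \cite{journal} also studies mixed traffic by numerical experiments. We know of no existence or stability theorem for the coupled system.

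The closest rigorous results concern a single optimizing population. Mimikos-Stamatopoulos and Mu\~noz \cite{munoz} proved regularity and exponential convergence for one-dimensional first-order games. Ghattassi, Masmoudi and Pacherie \cite{gmp} proved horizon-uniform stability of constant states in a pedestrian game. Both work under the Lasry-Lions monotonicity condition, which makes the system elliptic. Local long-time estimates are also known for games with diffusion that have two populations \cite{gkm} or an additional resource variable \cite{aihara}. The MFG-ARZ system has no diffusion and is not elliptic. It contains an unstable population that does not optimize, and its AV-HV composition need not relax.

This paper answers both questions of \cite{source} for small smooth perturbations. As in that work, the terminal cost is zero. We assume that pure HV traffic is unstable and that the AV cost is minimized at the human desired speed.
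\begin{itemize}
\item For the cost of \cite{source} with $\beta=0$, a uniform flow is nonlinearly stable on every ring if and only if the penetration rate is at least
\[
\frac{\bar\rho}{4(\rho_{\rm jam}-\bar\rho)}.
\]
The threshold depends on neither the relaxation time nor the hesitation function of the human drivers.
\item If $\beta\neq0$, stability fails on every ring and at every penetration rate in $(0,1)$. Thus the benefit of $\beta>0$ seen in short simulations does not persist over long horizons.
\item For general costs we obtain the corresponding threshold. It can be made arbitrarily small by penalizing the total density. The AVs need not be evenly distributed, provided that their share meets the threshold at every point.
\end{itemize}

Section \ref{sec:pre} recalls the two models, and Section \ref{sec:form} couples them and states the results. Section \ref{sec:lin} proves that our conditions are necessary. Section \ref{sec:non} proves that they are sufficient, using an estimate established in the Appendix.

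\section{Preliminaries}\label{sec:pre}

The road is the ring $\mathbb R/L\mathbb Z$. The densities are $\rho\AV,\rho\HV$, the speeds are $u\AV,u\HV$, and $\rho=\rho\AV+\rho\HV$. We write $\norm{\cdot}_j$ for the $H^j$ norm, defined by Fourier series, and $\norm{\cdot}=\norm{\cdot}_0$. Integrals without limits are over the ring, and $\partial=\partial_x$.

\subsection{Mean Field Game}

Each AV chooses its speed $u\in[0,u_{\max}]$ to minimize $\int_0^Tf(u,\rho\AV,\rho\HV)\,dt$ along its path. The cost $f$ is smooth and $f_{uu}>0$. Set
\[
H(p,\rho\AV,\rho\HV)=\min_{0\le u\le u_{\max}}\{up+f(u,\rho\AV,\rho\HV)\}.
\]
An equilibrium, with optimal cost $V$, is described by \cite{lasry,game}
\begin{equation}\label{mfg}
\rho\AV_t+(\rho\AV u\AV)_x=0,\qquad V_t+H(V_x,\rho\AV,\rho\HV)=0,\qquad u\AV=H_p(V_x,\rho\AV,\rho\HV).
\end{equation}

\subsection{Aw-Rascle-Zhang Model}

HVs react to the total density through a desired speed $U$, a hesitation function $h$ and a relaxation time $\tau>0$ \cite{aw,zhang}:
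\begin{equation}\label{arz}
\rho\HV_t+(\rho\HV u\HV)_x=0,\qquad
(\partial_t+u\HV\partial_x)[u\HV+h(\rho)]=\frac{U(\rho)-u\HV}{\tau}.
\end{equation}
Fix a total density $\bar\rho>0$ near which $U$ and $h$ are smooth, with $\bar u=U(\bar\rho)\in(0,u_{\max})$. Put $n=-U'(\bar\rho)$ and $k=h'(\bar\rho)$. Pure HV traffic is linearly unstable when $k<n$ \cite{seibold}.

\section{Model Formulation}\label{sec:form}

\subsection{Mixed Traffic: Coupled MFG-ARZ System}

We study \eqref{mfg}--\eqref{arz} on $[0,T]$, with $\rho\AV,\rho\HV,u\HV$ given at $t=0$ and $V(\cdot,T)=0$. Two assumptions are in force throughout.
\begin{itemize}
\item[(A1)] Human traffic is unstable: $0<k<n$.
\item[(A2)] For $\rho$ near $\bar\rho$, the function $f(\cdot,\rho\AV,\rho\HV)$ is minimized at $U(\rho)$.
\end{itemize}
In units with $u_{\max}=\rho_{\rm jam}=1$, the model of \cite{source} is
\begin{equation}\label{cost}
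U(\rho)=1-\rho,\qquad f=\tfrac12u^2-u+u\rho+\beta\rho\HV,
\end{equation}
which satisfies (A2) for every $\beta$.

Call $F(\rho\AV,\rho\HV)=f(U(\rho),\rho\AV,\rho\HV)$ the \emph{cruising cost}. By (A2),
\[
H=F+U(\rho)p-\frac{p^2}{2f_{uu}}+O(p^3).
\]
A \emph{uniform flow} has constant densities $\rho\AV=a>0$ and $\rho\HV=b>0$ with $a+b=\bar\rho$, and both speeds equal to $\bar u$. Its penetration rate is $\theta=a/\bar\rho$. At this flow we define
\begin{gather*}
\kappa=\frac1{f_{uu}},\qquad \phi=\frac{\partial F}{\partial\rho\AV},\qquad
\beta=\frac{\partial F}{\partial\rho\HV}-\frac{\partial F}{\partial\rho\AV},\qquad g=a\kappa\phi,\\
m=an+bk,\qquad d=b(n-k),\qquad c=m+d=\bar\rho n .
\end{gather*}
Both $m$ and $d$ are positive, and $\beta$ agrees with the parameter in \eqref{cost}.

If $F$ depends only on $\rho$, the same speeds and the densities $a(x-\bar ut)$, $b(x-\bar ut)$ give a solution for any smooth positive profiles with $a+b=\bar\rho$. We call it a \emph{steady mixture}. In that case $\kappa,g,m,d$ are functions of position, while $\phi$ and $c$ are constants.

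We work in the frame moving at speed $\bar u$, with the unknown $Z=(r,p,q,y)$ given by
\[
r=\rho-\bar\rho,\qquad p=V_x,\qquad q=\frac{\bar u+h(\bar\rho)-u\HV-h(\rho)}{n-k},\qquad y=\rho\HV-b.
\]
Near $Z=0$ this is a smooth invertible change of the two densities and two speeds. Write $D=(r,p,q)$, $Y=(r,p,y)$ and
\[
w=u\HV-\bar u=h(\bar\rho)-h(\bar\rho+r)-(n-k)q .
\]
The system becomes
\begin{equation}\label{sys}
Y_t+[\Phi(x,Z)]_x=0,\qquad q_t+wq_x=\frac{R(r)-q}{\tau},\qquad p(\cdot,T)=0,
\end{equation}
where
\begin{align*}
\Phi&=\big(\rho\AV(H_p-\bar u)+\rho\HV w,\ \ H-\bar up-F(a,b),\ \ \rho\HV w\big),\\
R(r)&=\frac{(U+h)(\bar\rho)-(U+h)(\bar\rho+r)}{n-k}=r+O(r^2).
\end{align*}
Thus $q$ is the density perturbation as remembered by human drivers. The flux has the expansion
\begin{equation}\label{flux}
\Phi=\big(-mr-dq-a\kappa p,\ \ \phi r+\beta y,\ \ -bkr-dq\big)+O(|Z|^2).
\end{equation}
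A solution of \eqref{sys} gives one of \eqref{mfg}--\eqref{arz} on setting $V=\int_t^TH\,dt'$ in the fixed frame.

\begin{defn}\label{def}
A uniform flow or steady mixture is \emph{stable} on the ring of length $L$ if there are $N,\delta,C>0$ with the following property. For every $T>0$ and all smooth initial data with
\[
\int r_0=0,\qquad I:=\norm{(r_0,q_0,y_0)}_N\le\delta,
\]
system \eqref{sys} has a classical solution with $\sup_{0\le t\le T}\norm{Z(t)}_{C^1}\le CI$.
\end{defn}

The condition $\int r_0=0$ says that $\bar\rho$ is the mean density. Uniformity in $T$ is taken from \cite{source}. The definition there is an $\varepsilon$-$\delta$ condition on all solutions. Ours requires existence and a linear bound, and does not concern equilibria far from the flow. Each instability proved below is also a linear instability in the sense of \cite{source}.

\subsection{Main Results}

\begin{thm}[Necessity]\label{thm:nec}
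Assume (A1) and (A2), and consider a uniform flow.
\begin{itemize}
\item[(i)] If $\beta\ne0$, the flow is not stable on any ring.
\item[(ii)] If $\beta=0$ and $4g<c^2$, there are ring lengths $L_j\to\infty$ on which it is not stable.
\end{itemize}
\end{thm}

\begin{thm}[Sufficiency]\label{thm:suf}
Assume (A1) and (A2), and let $F$ depend only on $\rho$. On a ring of any length, consider a uniform flow or steady mixture with $4g\ge c^2$ at every point, that is,
\begin{equation}\label{threshold}
4\,a\,F'(\bar\rho)\ \ge\ f_{uu}(\bar u,a,b)\,\big(\bar\rho\,U'(\bar\rho)\big)^2 .
\end{equation}
Then it is stable. More precisely, there are integers $N,N'$ and constants $\delta,\varepsilon,C,\mu'>0$, all independent of $T$, with the following property. For data as in Definition \ref{def}, system \eqref{sys} has exactly one solution $Z\in C([0,T];H^{N'})$ with $\sup_t\norm{Z(t)}_4\le\varepsilon$. It satisfies
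\[
\norm{(r,p,q)(t)}_4\le CIe^{-\mu't},\qquad \norm{y(t)}_4\le CI,\qquad 0\le t\le T .
\]
In particular, $\rho-\bar\rho$, $u\AV-\bar u$ and $u\HV-\bar u$ decay exponentially.
\end{thm}

\begin{cor}\label{cor:source}
For the model \eqref{cost}, with $0<\bar\rho<1$, $0<h'(\bar\rho)<1$ and $0<\theta<1$, the uniform flow is stable on every ring if and only if
\[
\beta=0\qquad\text{and}\qquad \theta\ge\frac{\bar\rho}{4(1-\bar\rho)} .
\]
\end{cor}

\begin{proof}
Here $F=-\frac12(1-\rho)^2+\beta\rho\HV$ and $\kappa=n=1$. Hence $g=\theta\bar\rho(1-\bar\rho)$ and $c=\bar\rho$.
\end{proof}

\begin{cor}\label{cor:design}
Assume (A1), let $0<\theta<1$, and take $f=\frac12(u-U(\rho))^2+\gamma\rho$. The uniform flow is stable on every ring if and only if $4\gamma\theta\ge\bar\rho\,U'(\bar\rho)^2$. Hence every positive penetration rate suffices when $\gamma$ is large enough.
\end{cor}

\begin{proof}
Here $F=\gamma\rho$ and $\kappa=1$.
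\end{proof}

For the hesitation function used in \cite{source}, (A1) holds when $0.025\le\bar\rho\le0.67$. The threshold is $1/6$ at $\bar\rho=0.4$, consistent with the stable simulation reported there for $30\%$ AVs. The simulations with $\beta>0$ use the single horizon $2L/u_{\max}$, so they do not conflict with Corollary \ref{cor:source}.

\section{Mixed Traffic: Linear Stability Analysis}\label{sec:lin}

Fix a uniform flow. By \eqref{flux}, the coefficient of $e^{i\xi x}$, $\xi>0$, in the linearized system satisfies
\begin{equation}\label{ode}
r'=i\xi(mr+dq+a\kappa p),\quad p'=-i\xi(\phi r+\beta y),\quad \tau q'=r-q,\quad y'=i\xi(bkr+dq).
\end{equation}
Define the \emph{gain} $G(\xi)$ as the least constant such that
\[
\max_{0\le t\le T}|Z(t)|\le G(\xi)\,|(r,q,y)(0)|
\]
for every $T>0$ and every solution of \eqref{ode} with $p(T)=0$. Set $G(\xi)=\infty$ if there is no such constant.

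\begin{lem}\label{lem}
If the flow is stable on the ring of length $L$, then $G(2\pi/L)<\infty$. If $G(\xi)<\infty$, then \eqref{ode} has at most one eigenvalue with positive real part, counted with multiplicity.
\end{lem}

\begin{proof}
The solutions of \eqref{ode} with $p(T)=0$ form a three-dimensional space. On it, the map $Z\mapsto(r,q,y)(0)\in\mathbb C^3$ is therefore injective if and only if it is surjective.

Suppose the flow is stable. Let $\xi=2\pi/L$ and $z_0\in\mathbb C^3$, and take the data $2\epsilon\re(z_0e^{i\xi x})$. The coefficient of $e^{i\xi x}$ in the nonlinear solution, divided by $\epsilon$, is bounded by $C'|z_0|$ with $C'$ independent of $T$. It solves \eqref{ode} up to an error $O(\epsilon)$. Along a sequence $\epsilon\to0$ it converges to a solution of \eqref{ode} with data $z_0$, with $p(T)=0$ and with the same bound. So the map is bijective and $G(\xi)\le C'$.

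If $G(\xi)<\infty$, the map is injective, hence surjective. Letting $T\to\infty$ along a subsequence gives a solution bounded on $[0,\infty)$ for every $z_0$. The bounded solutions thus have dimension at least three, which proves the second claim.
\end{proof}

\subsection{Costs That Distinguish HVs from AVs}

\begin{prop}\label{prop:beta}
If $\beta\neq0$, then $G(\xi)=\infty$ for every $\xi>0$.
\end{prop}

\begin{proof}
Write the eigenvalues of \eqref{ode} as $i\xi\lambda$ and put $\omega=\tau\xi$. The characteristic equation is
\begin{equation}\label{char}
\lambda(1+i\omega\lambda)A(\lambda)=b(n+ik\omega\lambda)B(\lambda),\qquad
A=\lambda^2-an\lambda+g,\quad B=\lambda^2-a\kappa\beta .
\end{equation}
By Lemma \ref{lem} it suffices to find two roots with $\im\lambda<0$.

A common root of $A$ and $B$ must be the real root of $B-A$. If there is one, divide it out. Then $A$ and $B$ are real, monic and coprime, of the same positive degree, and $B(0)\ne0$. The residues of $\psi=B/A$ have the positive sum $an$.

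Keep $A$ and $B$ fixed and regard $b>0$ as a free parameter. At a real root of \eqref{char}, the real and imaginary parts give
\[
\lambda A=bnB,\qquad \lambda(\lambda A-bkB)=0 .
\]
Since $B(0)\neq0$, we have $\lambda\ne0$. Since $k\ne n$, it follows that $A=B=0$, which is impossible. So there is no real root. The number of roots in the lower half-plane is therefore independent of $b$, and is unchanged by a small change of the constant term of $A$. After such a change we may assume that $A$ has simple nonzero roots, with the properties above preserved.

Now let $b\to0$. Equation \eqref{char} reads $\lambda=b\,\Gamma(\lambda)\psi(\lambda)$, where $\Gamma=(n+ik\omega\lambda)/(1+i\omega\lambda)$. The root that tends to zero satisfies
\[
\im\lambda=-b^2\omega n(n-k)\psi(0)^2+O(b^3)<0 .
\]
If $A$ has nonreal roots, one of them is in the lower half-plane, and a second root of \eqref{char} tends to it. Otherwise $\psi$ has a positive residue at some real root $\lambda_0$ of $A$. The root that tends to $\lambda_0$ then satisfies
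\[
\im\lambda=b\,\frac{\im\Gamma(\lambda_0)}{\lambda_0}\operatorname{Res}_{\lambda_0}\psi+O(b^2)
=-\frac{b\,\omega(n-k)}{1+\omega^2\lambda_0^2}\operatorname{Res}_{\lambda_0}\psi+O(b^2)<0 .\qedhere
\]
\end{proof}

\subsection{Resonance below the Threshold}

When $\beta=0$ the obstruction is different. Two waves can cancel in the terminal condition. The linearized game then has a nonzero equilibrium that starts from exactly uniform traffic.

\begin{prop}\label{prop:res}
Let $\beta=0$ and $4g<c^2$. Then $G(\xi_j)=\infty$ along a sequence $\xi_j\to0$. Moreover, there is $c_0>0$ such that $G(\xi)\ge c_0/\xi$ for all small $\xi>0$.
\end{prop}

\begin{proof}
The equations for $(r,p,q)$ are closed. Their eigenvalues $i\xi\lambda$ satisfy
\[
\lambda^2-\Big(m+\frac{d}{1+i\tau\xi\lambda}\Big)\lambda+g=0 .
\]
Let $\Delta=\sqrt{c^2-4g}$ and $c_\pm=(c\pm\Delta)/2$, so that $c_+>|c_-|$. For small $\xi$, the implicit function theorem gives the three distinct eigenvalues
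\[
\sigma_\pm=ic_\pm\xi\pm\frac{\tau d\,c_\pm^2}{\Delta}\xi^2+O(\xi^3),\qquad \sigma_3=-\frac1\tau+O(\xi).
\]
If $g=0$, then $\phi=0$ and the growing mode $\sigma_+$ has $p\equiv0$. Hence $G(\xi)=\infty$ for all small $\xi$.

Assume $g\ne0$. Let $Z^*$ solve \eqref{ode} with $p^*(0)=1$ and all other initial values zero. Then
\[
p^*(t)=C_+e^{\sigma_+t}+C_-e^{\sigma_-t}+C_3e^{\sigma_3t},\qquad (p^*)'(0)=0,\qquad (p^*)''(0)=g\xi^2 .
\]
Applying $(\partial_t-\sigma_+)(\partial_t-\sigma_-)$ at $t=0$ gives
\[
C_3(\sigma_3-\sigma_+)(\sigma_3-\sigma_-)=g\xi^2+\sigma_+\sigma_-=O(\xi^3).
\]
Thus $C_3=O(\xi^3)$ and $C_\pm=\mp c_\mp/\Delta+O(\xi)$. Fix a complex logarithm $\Omega_0$ of $c_+/c_-$, and note that $\re\Omega_0>0$. We obtain
\begin{equation}\label{pT}
p^*(T)=C_+e^{\sigma_-T}\big(e^{(\sigma_+-\sigma_-)T}-e^{\Omega(\xi,T)}\big),
\end{equation}
where $\Omega$ is continuous and $\Omega=\Omega_0+O(\xi)$ uniformly in $T\ge0$. Also
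\[
\sigma_+-\sigma_-=i\Delta\xi+\gamma_0\xi^2+O(\xi^3),\qquad \gamma_0=\tau d(c_+^2+c_-^2)/\Delta>0 .
\]

For a large integer $j$, put $\xi=1/(j\ell)$ and $T=t_0/\xi^2$, with $(t_0,\ell)$ in a compact subset of $(0,\infty)^2$. Consider the equation $(\sigma_+-\sigma_-)T=\Omega+2\pi ij$. Its real part, and its imaginary part divided by $j$, are
\[
\gamma_0t_0-\re\Omega_0+O(1/j)=0,\qquad \Delta t_0\ell-2\pi+O(1/j)=0 .
\]
The errors are continuous and uniform. The limiting system has a nondegenerate zero in $(0,\infty)^2$, so Brouwer degree gives a nearby solution for every large $j$. There $p^*(T)=0$. Thus $Z^*$ is a nonzero solution with zero data, and $G(\xi_j)=\infty$.

For an arbitrary small $\xi$, choose $T=\re\Omega_0/(\gamma_0\xi^2)+O(1/\xi)$ with $\Delta\xi T-\im\Omega_0\in2\pi\mathbb Z$. Then $|e^{\sigma_\pm T}|$ are bounded above and away from zero, and \eqref{pT} gives $p^*(T)=O(\xi)$. Let $Z^+$ be the solution of \eqref{ode} with
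\[
p=e^{\sigma_+t},\qquad r=-\frac{\sigma_+}{i\xi\phi}\,p,\qquad q=\frac{r}{1+\tau\sigma_+},\qquad y(0)=0 .
\]
Its initial values stay bounded as $\xi\to0$. The solution $Z^*-p^*(T)e^{-\sigma_+T}Z^+$ has $p(T)=0$, data of size $O(\xi)$, and $p(0)=1+O(\xi)$. Hence $G(\xi)\ge c_0/\xi$.
\end{proof}

Theorem \ref{thm:nec} follows from Lemma \ref{lem} and Propositions \ref{prop:beta} and \ref{prop:res}, with $L_j=2\pi/\xi_j$.

\subsection{Monotonicity above the Threshold}

Let $\beta=0$ and $4g\ge c^2$, so that $\phi>0$. Put $\nu=\phi d/c$ and
\[
\Theta(r,p)=\phi|r|^2+c\re(r\bar p)+a\kappa|p|^2=\frac{|a\kappa p+cr/2|^2}{a\kappa}+\frac{4g-c^2}{4a\kappa}|r|^2\ge0 .
\]
Since $m+d=c$, expanding both sides verifies the identity
\begin{equation}\label{id}
\begin{split}
&\re[(mr+dq+a\kappa p)\bar p]+\phi|r|^2-2\nu\re[(r-q)\bar q]\\
&\qquad=\frac mc\,\Theta(r,p)+\frac dc\,\Theta(q,p)+\nu|r-q|^2 .
\end{split}
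\end{equation}
The first two terms on the left come from the Lasry-Lions duality argument \cite{lasry}, applied to the total density. The third comes from the term $\tau\nu|q|^2$, a storage function in the sense of \cite{willems} for the human memory. An energy for a non-optimizing variable is likewise added to the usual MFG energy in \cite{aihara}. On the right, $h$ affects only the weights and $\tau$ does not appear. This explains why the threshold depends on neither.

\begin{prop}\label{prop:gain}
If $\beta=0$ and $4g>c^2$, then $G(\xi)\le C(1+\xi)^{3/2}$ for all $\xi>0$.
\end{prop}

\begin{proof}
Let $\mathcal L=\xi^{-1}\re(ir\bar p)+\tau\nu|q|^2$. Along \eqref{ode}, $-\mathcal L'$ equals \eqref{id}, which is now positive definite in $D$. Since $\mathcal L(T)\ge0$,
\[
\xi\int_0^T|D|^2dt\le C\big(|r(0)||p(0)|+\xi|q(0)|^2\big).
\]
The derivatives of $|r|^2$ and $|p|^2$ are bounded in modulus by $C\xi|D|^2$. Integrate the first from $0$ and the second from $T$. Young's inequality gives
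\[
\max_t(|r|^2+|p|^2)\le C(|r(0)|^2+\xi|q(0)|^2).
\]
Finally, $|q|\le|q(0)|+\max|r|$, and $y+bnp/\phi+i\xi\tau dq$ is constant in time.
\end{proof}

So the threshold is not an effect of special road lengths. Strictly above it, the gain of the longest wave stays bounded as $L\to\infty$. Below it, that gain is at least a constant times $L$ on every long ring.

\section{Mixed Traffic: Nonlinear Stability Analysis}\label{sec:non}

Assume the hypotheses of Theorem \ref{thm:suf}. Identity \eqref{id} will give decay of $D$ in $L^2$. It does not control the composition $y$, which enters the coefficients and is driven by derivatives of $D$. We therefore show that high derivatives grow at most at an exponential rate that does not depend on their order. Interpolation then gives decay of enough derivatives to control $y$.

To construct solutions we add a viscosity $\eta\ge0$. With $\mathsf J=\operatorname{diag}(1,-1,1)$, consider
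\begin{equation}\label{visc}
Y_t+[\Phi(x,Z)]_x=\eta\mathsf JY_{xx},\qquad q_t+wq_x=\frac{R(r)-q}\tau+\eta q_{xx},\qquad p(\cdot,T)=0,\qquad \int r=0 .
\end{equation}
Note that $\int p=0$ as well. For constants $\mu,\Lambda>0$ define
\[
[v]^2=\int_0^Te^{2\mu t}\norm v^2dt,\qquad |v|_j^2=\int_0^Te^{-2\Lambda t}\norm v_j^2\,dt .
\]
Given two solutions $Z$ and $\tilde Z$, a hat denotes a difference, as in $\hat Z=Z-\tilde Z$.

\begin{prop}\label{prop:key}
There are $\mu>0$, $\Lambda\ge1$ and an integer $s_0$ with the following property. For each integer $s\ge s_0$ there are $\varepsilon_s,C_s>0$, independent of $T$, such that if $0\le\eta\le\varepsilon\le\varepsilon_s$ and $Z,\tilde Z\in C([0,T];H^{s+3})$ solve \eqref{visc} with
\[
\sup_t\norm Z_4\le\varepsilon,\qquad \sup_t\norm{\tilde Z}_4\le\varepsilon,\qquad [\tilde D]\le\varepsilon,\qquad |\tilde Z|_{s+2}\le1,
\]
then
\[
\sup_t\big(\norm{\hat y}_4+e^{\mu t/8}\norm{\hat D}_4\big)+[\hat D]+|\hat Z|_s\le C_s\norm{(\hat r,\hat q,\hat y)(0)}_{2s}.
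\]
\end{prop}

The proof is in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm:suf}]
Take $s=s_0$, $\varepsilon=\min(\varepsilon_s,\varepsilon_{s+4})$, $N=2s+8$, $N'=s+3$ and $\mu'=\mu/8$. Fix $T$ and $0<\eta\le\varepsilon$. Let $\mathcal B$ be the closed ball of radius $\varepsilon$ in
\[
\Big\{Z\in C([0,T];H^4):\int r=\int p=0\Big\}.
\]

For $Z\in\mathcal B$ and $\varsigma\in[0,1]$, define $\mathcal T_\varsigma Z$ by solving the four heat equations in \eqref{visc}, with all flux, transport and relaxation terms evaluated at $Z$. The equation for $p$ is solved backward from zero. The others are solved forward from $\varsigma(r_0,q_0,y_0)$. The sources lie in a bounded subset of $C([0,T];H^3)$ and depend smoothly on $Z$. The images are bounded in $C([0,T];H^{9/2})$ and uniformly Lipschitz in time with values in $H^2$. Hence $\mathcal T_\varsigma$ is a compact homotopy. Its fixed points are smooth, by iteration of parabolic regularity.

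Apply Proposition \ref{prop:key} at order $s+4$ with $\tilde Z=0$. Every fixed point satisfies
\begin{equation}\label{bound}
\sup_t\big(\norm y_4+e^{\mu t/8}\norm D_4\big)+[D]+|Z|_{s+4}\le C_{s+4}I .
\end{equation}
Choose $\delta$ with $C_{s+4}\delta<\min(\varepsilon,1)$. Then no fixed point lies on $\partial\mathcal B$, and the only fixed point of $\mathcal T_0$ is zero.

A fixed point of the derivative of $\mathcal T_0$ at zero solves the linearization of \eqref{visc} with zero data. For such a solution, Step 1 of the Appendix gives $\mathcal L'\le-c_1\norm D^2$ and $\mathcal L(0)=0\le\mathcal L(T)$. So $D=0$, and then $y_t=\eta y_{xx}$ gives $y=0$. A nondegenerate fixed point of a compact map has Leray-Schauder index $\pm1$, and the degree is invariant under compact homotopies with no fixed point on the boundary \cite{deimling}. Therefore $\mathcal T_1$ has a fixed point $Z^\eta$.

By \eqref{bound} and \eqref{visc}, $Z^\eta$ is bounded uniformly in $\eta$ in
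\[
L^2(0,T;H^{s+4})\cap H^1(0,T;H^{s+2})\subset C([0,T];H^{s+3}).
\]
As $\eta\to0$, a subsequence converges weakly in this intersection and strongly in $C([0,T];H^{s+2})$. The limit is a classical solution of \eqref{sys} and satisfies \eqref{bound}. This proves existence and decay.

The limit meets the conditions on $\tilde Z$ in Proposition \ref{prop:key} at order $s$. Applying that proposition with $\eta=0$ and equal data proves uniqueness.
\end{proof}

\section{Conclusion}

For the MFG-ARZ model with unstable human traffic and zero terminal cost, we have found exactly when the original controller makes a uniform flow locally stable on every ring. The penetration rate must be at least $\bar\rho/(4(\rho_{\rm jam}-\bar\rho))$, and the cost must give no separate weight to the HV density. Among costs satisfying (A2), the design rule is to make the cruising cost an increasing function of the total density alone. The required penetration rate is inversely proportional to the slope of that function.

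Several questions remain open. The constants in Theorem \ref{thm:suf}, including the number of derivatives, may depend on the road length. Only the linear bound of Proposition \ref{prop:gain} is proved uniformly in $L$. Below the threshold we have not classified every individual road length. Large perturbations and nonzero terminal costs are also not covered.

\section*{Appendix: Proof of Proposition \ref{prop:key}}

Constants $C$ are independent of $s,T,\eta,\varepsilon$. Constants $C_s$ may also depend on $s$. We decrease $\varepsilon_s\le1$ as needed. Put
\[
I=\norm{(\hat r,\hat q,\hat y)(0)}_{2s},\qquad S=\sup_t\norm{\hat Z}_4\le2\varepsilon,\qquad \Sigma=S+I .
\]
We may assume $\Sigma>0$.

\paragraph{Step 0: the nonlinear terms.}
We use the standard Moser inequalities \cite[Ch.~13]{taylor}:
\begin{align}
\norm{uv}_j&\le C_j(\norm u_{L^\infty}\norm v_j+\norm v_{L^\infty}\norm u_j),\label{m1}\\
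\norm{\partial^j(uv)-u\partial^jv}&\le C_j(\norm{u_x}_{L^\infty}\norm v_{j-1}+\norm v_{L^\infty}\norm u_j),\label{m2}\\
\norm{\partial^{j+1}(uv)-u\partial^{j+1}v-v\partial^{j+1}u}&\le C_j(\norm{u_x}_{L^\infty}\norm v_j+\norm{v_x}_{L^\infty}\norm u_j).\label{m3}
\end{align}
We also use $\norm{\psi(x,Z)}_j\le C_j\norm Z_j$ for bounded $Z$ and smooth $\psi$ with $\psi(x,0)=0$.

Since $F$ depends only on $\rho$, the flux $\Phi$ vanishes whenever $D=0$, whatever the value of $y$. Thus
\[
\Phi=\Phi^0(x)D+\mathcal R(x,Z),\qquad \mathcal R=\mathcal G(x,Z)D,\qquad \mathcal G(x,0)=0,
\]
where $\mathcal G$ is smooth and $\Phi^0D$ is the linear part in \eqref{flux}. We claim that
\begin{align}
\norm{\hat{\mathcal R}}&\le C(\varepsilon\norm{\hat D}+S\norm{\tilde D}),\label{r0}\\
\norm{\hat{\mathcal R}}_s+\norm{\partial^{s+1}\hat{\mathcal R}-\mathcal R_Z(x,Z)\partial^{s+1}\hat Z}&\le C_s(\varepsilon\norm{\hat Z}_s+S\norm{\tilde Z}_{s+1}).\label{rs}
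\end{align}
For \eqref{r0}, write $\hat{\mathcal R}=\mathcal G(x,Z)\hat D+\hat{\mathcal G}\tilde D$. For the first term of \eqref{rs}, apply \eqref{m1} to
\[
\hat{\mathcal R}=\Big(\int_0^1\mathcal R_Z(x,\tilde Z+\varsigma\hat Z)\,d\varsigma\Big)\hat Z
\]
and use $\mathcal R_Z(x,0)=0$. For the second term, write
\[
\partial\hat{\mathcal R}=\mathcal R_Z(x,Z)\hat Z_x+[\mathcal R_Z(x,Z)-\mathcal R_Z(x,\tilde Z)]\tilde Z_x+[\mathcal R_x(x,Z)-\mathcal R_x(x,\tilde Z)] .
\]
Use \eqref{m2} on the first product and \eqref{m1} on the second. The last bracket is estimated like $\hat{\mathcal R}$, since $\mathcal R_x$ also vanishes to second order at $Z=0$.

\paragraph{Step 1: decay in $L^2$ and the choice of $\mu$.}
Let $P$ be the primitive of $\hat r$ with mean zero. For a small $\vartheta>0$ define
\[
\mathcal L=\int\big(-P\hat p+\tau\nu\hat q^2-\vartheta P\hat q+\vartheta^{3/2}P^2\big).
\]
The third term is a compensating term in the spirit of \cite{sk}. It allows equality in \eqref{threshold}.

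First compute $\mathcal L'$ using only the linear inviscid terms of the equations. With $v=m\hat r+d\hat q+a\kappa\hat p$, these are
\[
P_t=v-\frac1L\int v,\qquad \hat p_t=-\phi\hat r_x,\qquad \tau\hat q_t=\hat r-\hat q .
\]
Set $v_1=a\kappa\hat p+c\hat r/2$ and $\varrho^2=\norm{v_1}^2+\norm{\hat r-\hat q}^2$. Then
\[
v=\tfrac c2\hat r+v_1+d(\hat q-\hat r),\qquad \norm{\hat D}^2\le C(\norm{\hat r}^2+\varrho^2).
\]
Apply \eqref{id} at each point, and use $\int\hat r=\int\hat p=0$ and $\norm P\le C\norm{\hat r}$. This gives
\begin{gather*}
\partial_t\int(-P\hat p+\tau\nu\hat q^2)\le-\varrho^2/C,\qquad
\partial_t\int P\hat q\ge\frac c4\norm{\hat r}^2-C\varrho^2,\\
\partial_t\int P^2\le C(\norm{\hat r}^2+\varrho^2).
\end{gather*}
Fix $\vartheta$ so small that these terms contribute at most $-3c_1\norm{\hat D}^2$ to $\mathcal L'$, for some $c_1>0$. We also require $\vartheta^{1/2}\le4\tau\min\nu$, which ensures $\mathcal L(T)\ge0$ because $\hat p(T)=0$.

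The viscous terms cancel in $\int P\hat p$ and are nonpositive in $\int P^2$. The remaining ones are
\[
\eta\int\big(-2\tau\nu\hat q_x^2+\tau\nu_{xx}\hat q^2+2\vartheta\hat r\hat q_x\big)\le C\eta\norm{\hat D}^2 .
\]
The nonlinear fluxes contribute at most $C\norm{\hat{\mathcal R}}\norm{\hat D}$. The nonlinear terms in the equation for $\hat q$ are $-w\hat q_x-\hat w\tilde q_x+O(\varepsilon|\hat r|)$. After an integration by parts in the first of them, they contribute at most $C\varepsilon\norm{\hat D}^2$. By \eqref{r0}, for small $\varepsilon$,
\[
\mathcal L'\le-2c_1\norm{\hat D}^2+CS^2\norm{\tilde D}^2 .
\]

We have $|\mathcal L|\le C_1\norm{\hat D}^2$ and $\mathcal L(0)\le CI\Sigma$. Set $\mu=c_1/(2C_1)$, multiply by $e^{2\mu t}$ and integrate. This yields
\begin{equation}\label{low}
[\hat D]\le C\alpha^2\Sigma,\qquad\text{where}\quad \alpha^2:=(I/\Sigma)^{1/2}+\varepsilon\le2 .
\end{equation}

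\paragraph{Step 2: high derivatives and the choice of $\Lambda$.}
Put $Y^\sharp=(r^\sharp,p^\sharp,y^\sharp)=\partial^s\hat Y$ and $Q=\partial^{s+1}\hat q$. Let $\Err$ denote any term with
\[
\norm\Err\le C_s\big(\norm{\hat D}_s+\varepsilon\norm{\hat y}_s+\varepsilon\norm{\hat q}_{s+1}+S\norm{\tilde Z}_{s+2}\big).
\]
With $M=\Phi_Y(x,Z)$, estimate \eqref{rs} gives
\begin{equation}\label{Yeq}
Y^\sharp_t+MY^\sharp_x=-\Phi_qQ+\eta\mathsf JY^\sharp_{xx}+\Err .
\end{equation}
The third row is
\begin{equation}\label{yeq}
y^\sharp_t+wy^\sharp_x=\rho\HV h'(\rho)\,r^\sharp_x+(n-k)\rho\HV Q+\eta y^\sharp_{xx}+\Err .
\end{equation}
Applying \eqref{m3} to both products in $wq_x-\tilde w\tilde q_x=w\hat q_x+\hat w\tilde q_x$ gives
\[
\partial^{s+1}(wq_x-\tilde w\tilde q_x)=wQ_x+q_x\partial^{s+1}\hat w+\Err .
\]
The argument for \eqref{rs} also gives
\[
\partial^{s+1}\hat w=-h'(\rho)r^\sharp_x-(n-k)Q+\Err,\qquad \partial^{s+1}\hat R=R'(r)r^\sharp_x+\Err .
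\]
Therefore
\[
Q_t+wQ_x=\zeta r^\sharp_x-Q/\tau+\eta Q_{xx}+\Err,\qquad \zeta=R'(r)/\tau+h'(\rho)q_x .
\]
The term $\zeta r^\sharp_x$ has one derivative too many. We remove it with \eqref{yeq}, which has the same transport speed. Let $\chi=\zeta/(\rho\HV h'(\rho))$ and $\Psi=Q-\chi y^\sharp$. Then
\begin{equation}\label{psi}
\begin{split}
\Psi_t+w\Psi_x={}&-\big(\tau^{-1}+(n-k)\rho\HV\chi\big)Q-(\chi_t+w\chi_x)y^\sharp\\
&+\eta\big(\Psi_{xx}+2\chi_xy^\sharp_x+\chi_{xx}y^\sharp\big)+\Err .
\end{split}
\end{equation}
By Sobolev embedding and \eqref{visc}, $\norm Z_{C^3}+\norm{Z_t}_{C^1}\le C$. So $\chi,\chi_t,\chi_x,\chi_{xx}$ are bounded independently of $s$.

For \eqref{Yeq} we use an indefinite symmetrizer, as in Friedrichs' treatment of systems of mixed type \cite{friedrichs}. At $Z=0$ the matrix $M$ is
\[
M_0=\begin{pmatrix}-m&-a\kappa&0\\ \phi&0&0\\ -bk&0&0\end{pmatrix}.
\]
Since $m^2<c^2\le4g$, its eigenvalues are zero and a nonreal pair. For a constant $K>0$, define the symmetric matrix $\mathsf S_0(x)$ by
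\[
Y\cdot\mathsf S_0Y=\Big(y+\frac{bk}\phi p\Big)^2+K(\phi r^2-a\kappa p^2).
\]
Direct multiplication shows that $\mathsf S_0M_0$ is symmetric and that
\[
Y\cdot\mathsf S_0\mathsf JY=y^2+K\phi r^2+\Big(Ka\kappa-\frac{b^2k^2}{\phi^2}\Big)p^2 .
\]
Fix $K$ with $Ka\kappa\ge1+2b^2k^2/\phi^2$ everywhere.

For small $Z$, the matrix $M$ has distinct eigenvalues. The symmetric matrices $\mathsf S$ for which $\mathsf SM$ is symmetric then form a space of dimension three, as one sees by diagonalizing $M$ over $\mathbb C$. Being the kernel of a linear map of constant rank, this space depends smoothly on $(x,Z)$. Let $\mathsf S(x,Z)$ be the orthogonal projection of $\mathsf S_0(x)$ onto it. Then $\mathsf S=\mathsf S_0+O(\varepsilon)$, and for all vectors $Y=(r,p,y)$,
\begin{equation}\label{S}
\tfrac14y^2-C(r^2+p^2)\le Y\cdot\mathsf SY\le C(r^2+y^2),\qquad Y\cdot\mathsf S\mathsf JY\ge|Y|^2/C .
\end{equation}

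Define
\[
\mathcal E=\int\big(Y^\sharp\cdot\mathsf SY^\sharp+\Psi^2\big),\qquad \mathcal N=\norm{Y^\sharp}^2+\norm Q^2 .
\]
The upper bound in \eqref{S} does not involve $p$, whose initial value is unknown. Hence $\mathcal E(0)\le CI^2$. At $t=T$ we have $p^\sharp=0$ and so $\mathsf JY^\sharp=Y^\sharp$, which gives $\mathcal E(T)\ge0$. For some $c_2>0$ independent of $s$, we also have
\[
\mathcal E\ge c_2\mathcal N-C\norm{\hat D}_s^2 .
\]

Differentiate $\mathcal E$ using \eqref{Yeq} and \eqref{psi}. Since $\mathsf SM$ is symmetric, the first-order terms integrate by parts to $O(\mathcal N)$. By \eqref{S}, the viscous term of \eqref{Yeq} contributes at most $-\eta\norm{Y^\sharp_x}^2/C+C\mathcal N$. By Young's inequality, this absorbs the contribution of $2\eta\chi_xy^\sharp_x$ in \eqref{psi} up to $C\mathcal N$. Thus
\[
\mathcal E'\le C_2\mathcal N+\norm\Err^2 ,
\]
with $C_2$ independent of $s$. Fix $\Lambda\ge1$ with $2\Lambda c_2\ge C_2+1$, and integrate $(e^{-2\Lambda t}\mathcal E)'$ over $[0,T]$. Using $|\hat Z|_0\le S$ and $|\tilde Z|_{s+2}\le1$, we find
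\begin{equation}\label{X}
X:=|\hat y|_s+|\hat q|_{s+1}\le C_s\big(|\hat D|_s+\varepsilon X+\Sigma\big).
\end{equation}

\paragraph{Step 3: the elliptic variables.}
Let $\hat E=(\hat r,\hat p)$ and $\mathcal L_s=\int\partial^s\hat r\,\partial^{s-1}\hat p$. The viscous terms cancel in its derivative, so
\[
\mathcal L_s'=\int\big(p^\sharp\,\partial^s\hat\Phi_1-r^\sharp\,\partial^s\hat\Phi_2\big).
\]
The form $\phi r^2+mrp+a\kappa p^2$ is positive definite, because $m^2<4g$. By \eqref{flux} and \eqref{rs},
\[
\mathcal L_s'\le-\norm{\partial^s\hat E}^2/C+C_s\norm{\hat E}_s\big(\norm{\hat E}_{s-1}+\norm{\hat q}_s+\varepsilon\norm{\hat Z}_s+S\norm{\tilde Z}_{s+1}\big).
\]
We have $|\mathcal L_s|\le\norm{\hat E}_s\norm{\hat E}_{s-1}$ and $\mathcal L_s(T)=0$. Moving all derivatives onto $\hat r(0)$ gives $|\mathcal L_s(0)|\le IS$. Integration with the weight $e^{-2\Lambda t}$ now yields, for small $\varepsilon$,
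\[
|\hat D|_s\le C_s\big(|\hat E|_{s-1}+|\hat q|_s+\varepsilon X+\Sigma\big).
\]
For every $\delta_1>0$, interpolation gives
\[
|\hat E|_{s-1}+|\hat q|_s\le\delta_1(|\hat D|_s+X)+C_{s,\delta_1}S .
\]
Combine these two estimates with \eqref{X}, and take $\delta_1$ and $\varepsilon_s$ small in terms of $s$. We obtain
\begin{equation}\label{high}
|\hat Z|_s\le C_s\Sigma .
\end{equation}

\paragraph{Step 4: closing the estimate.}
Neither $\mu$ nor $\Lambda$ depends on $s$. We can therefore choose $s_0$ so that $\iota=8/s$ satisfies $\iota(\Lambda+\mu)\le\mu/4$ for all $s\ge s_0$. In particular $\iota\le1/4$.

Put $\langle v\rangle^2=\int_0^Te^{\mu t}\norm v_8^2\,dt$. From $\norm v_8\le\norm v^{1-\iota}\norm v_s^\iota$ and H\"older's inequality, $\langle v\rangle\le[v]^{1-\iota}|v|_s^\iota$. By \eqref{low}, \eqref{high} and the hypotheses on $\tilde Z$,
\[
\langle\hat D\rangle\le C_s\alpha\Sigma,\qquad \langle\tilde D\rangle\le\varepsilon^{1/2}\le\alpha .
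\]
Similarly, $e^{-\mu t/2}\norm{\hat y}_8\le(e^{-\mu t/4}S)^{1-\iota}(e^{-\Lambda t}\norm{\hat y}_s)^\iota$ gives
\[
\int_0^Te^{-\mu t}\norm{\hat y}_8^2\,dt\le C_s\Sigma^2 .
\]
The equation $\hat y_t+(\rho\HV\hat w+\hat y\tilde w)_x=\eta\hat y_{xx}$ implies
\[
\partial_t\norm{\hat y}_4^2\le C\norm{\hat y}_8\big(\norm{\hat D}_1+S\norm{\tilde D}_1\big).
\]
By the Cauchy-Schwarz inequality in time, $\sup_t\norm{\hat y}_4^2\le I^2+C_s\alpha\Sigma^2$.

Next let $v$ be one of $\hat r,\hat p,\hat q$. The equations give $\norm{v_t}\le CS$, so
\[
\big|\partial_t\big(e^{\mu t/4}\norm v_4^2\big)\big|\le CSe^{\mu t/4}\norm v_8 .
\]
The time integral of the right side is at most $CS\langle\hat D\rangle$. Integrate from $0$ for $\hat r$ and $\hat q$, and from $T$ for $\hat p$. Altogether,
\begin{equation}\label{close}
\sup_t\big(\norm{\hat y}_4^2+e^{\mu t/4}\norm{\hat D}_4^2\big)\le CI^2+C_s\alpha\Sigma^2 .
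\end{equation}

Since $I^2\le\alpha^8\Sigma^2$ and $\alpha^2\le2$, this implies $\Sigma^2\le C_s'\alpha\Sigma^2$ for a constant $C_s'$ independent of $\varepsilon$. Hence
\[
(I/\Sigma)^{1/2}+\varepsilon\ge(C_s')^{-2}.
\]
Taking $\varepsilon_s\le\frac12(C_s')^{-2}$ gives $\Sigma\le4(C_s')^4I$. Substituting this into \eqref{low}, \eqref{high} and \eqref{close} proves the proposition. \qed

\end{document}
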